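# Agent Heterogeneity Governs the Convergence and Settling Time of a Collective Neurodynamic Approach to L₁-Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article asks what damps the collective neurodynamic approach of Zhao, Liao, He, and Tang, in which $h\ge2$ agents on a fixed connected graph share the rows of an $m\times n$ sensing matrix. The answer is the mismatch between the agents' data. First, all trajectories converge if and only if the local Gram matrices on the optimal support share no eigenpair with a positive eigenvalue. This corrects the published convergence theorem. Second, under a restricted isometry condition, the local settling time at equilibria with few saturated coordinates lies between the inverse squares of two mismatch measures, up to constants. Third, let the entries be independent $\mathcal N(0,1/m)$, let the rows be split evenly, and let $Cs\log(en/s)\le m\le n$. With any prescribed probability below one, this time has order $m/s$ for a given signal with $s$ nonzero entries, and order at most $(m/s)(n/s)^{2/(h-1)}$ for all such signals. The latter order is attained when $s\le m^{1/5}$. For $s=1$, it is also the order of the time that the slowest unit spike needs from the zero state. In the same setting, the local settling time becomes bounded if one agent multiplies its equations by $\sqrt2$.**

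***Index Terms*— Collective neurodynamic approach, data heterogeneity, L₁-minimization, settling time, sparse signal reconstruction.**

## I. Introduction

Compressed sensing recovers a sparse signal from its observations by solving

$$\min\ \|x\|_1,\quad\text{s.t. } Ax=b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\operatorname{range}(A)$. A neurodynamic approach solves (1) with a differential equation that can be built as a circuit, so its cost is the time it takes to settle.

Suppose that agent $k\in\{1,\dots,h\}$, $h\ge2$, holds a nonempty block of rows $(A_k,b_k)$. Let $\mathbf A=\operatorname{diag}(A_1,\dots,A_h)$, and let $L=L_h\otimes I$, where $L_h$ is the Laplacian of a connected undirected graph. Zhao *et al.* [1, eq. (27)] proposed

$$\begin{cases}\dot w=-P(w)-\mathbf A^T\lambda-L(u+x)\\ \dot\lambda=\mathbf Ax-b,\qquad \dot u=Lx\\ x=w-P(w),\end{cases}\tag{2}$$

where $P$ clips each entry to $[-1,1]$. Any other threshold reduces to this one by rescaling the state and $b$.

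The centralized approach behind (2) contains the term $-A^T(Ax-b)$, but (2) does not. Once the thresholds have identified the support, the only damping of the output is $-Lx$, which vanishes when the agents agree. What then brings agreeing agents to rest, and how long does it take?

### A. Neurodynamic Approaches for Sparse Recovery

Balavoine *et al.* [2] related the speed of the locally competitive algorithm to the restricted isometry property (RIP). Feng *et al.* [3] combined that algorithm with Lagrange multipliers. Wang *et al.* [4] reported that the unaugmented centralized combination can be unstable in simulations, and they gave a globally convergent modification. Other distributed solvers for (1) use alternating directions [5] or discontinuous feedback [6]. For (2), global convergence is asserted in [1, Theorem 4], without a rate.

### B. Partial Damping and Heterogeneity

Partially damped saddle-point flows are known to admit oscillations. Holding and Lestas [7] described the limit sets of projected flows of smooth functions. Liu *et al.* [8] gave an eigenvector criterion for a linear network solver. Wang and Chizat [9] showed that partial curvature generically gives local convergence, and they estimated the rate when the curvature is weak. The linear-algebra step of our Theorem 1 is an instance of their criterion.

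Benefits of heterogeneity are also known. Frequency mismatch can stop coupled oscillators [10], and Zhu and Ye [11] showed that identical data are the worst case for alternating directions on least squares in certain step-size regimes. These works do not cover the thresholded system (2) or its settling time over sparse signals.

The contributions of this article are as follows.

1) We give a necessary and sufficient condition for global convergence of (2), valid for all $A$, all feasible $b$, and all connected graphs (Theorem 1).
2) Under a RIP condition, we bound the local settling time from both sides at equilibria with few saturated coordinates (Theorem 2). Neurons may rest exactly on a threshold. For unit spikes and nearly identical, incoherent agents, we also determine the order of the time from the zero state (Theorem 3).
3) For evenly split Gaussian measurements in the RIP regime, we obtain the worst-case bound $(m/s)(n/s)^{2/(h-1)}$ and prove it sharp for $s\le m^{1/5}$ (Theorem 4). With RIP normalization and fixed coupling, more measurements and sparser signals therefore make the network slower.
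4) In that regime, rescaling one agent's equations makes the local settling time bounded independently of $m$, $n$, and $s$ (Theorem 5).

Section II collects preliminaries. Sections III and IV treat convergence and settling times, Section V treats Gaussian measurements, and Section VI concludes.

## II. Preliminaries

Write $z=(\lambda,u)$, $y=(w,z)$, and $K=\binom{\mathbf A}{L}$. For $J\subset\{1,\dots,n\}$, the vector $x_J$ collects the entries $x_{k,i}$ with $i\in J$, and $K_J$ collects the corresponding columns. The identity factor in $L$ has the size required by context. The subscript $\perp$ denotes the component orthogonal to all consensus vectors $1_h\otimes v$.

Positive constants $c,C$ may change from line to line. They depend only on $L_h$ and, in probabilistic statements, on a failure probability $\beta$.

### A. Equilibria and Lyapunov Function

The equilibria of (2) are the points $y^*=(x^*-K^Tz^*,z^*)$ with

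$$Kx^*=(b,0),\qquad -K^Tz^*\in\partial\|x^*\|_1 .$$

They form a convex set $\mathcal E$, and each $x^*$ equals $1_h\otimes\bar x$ for a solution $\bar x$ of (1). Let $S$ be the union of the supports of all solutions. An equilibrium is *strict* if $|w^*_{k,i}|>1$ for $i\in S$ and $|w^*_{k,i}|<1$ for $i\notin S$, for all $k$.

Tildes denote deviations from a chosen equilibrium, and $p=P(w)-P(w^*)$. The Lyapunov function of [1] can be written as

$$V=\tfrac12\|\tilde x\|^2+\sum_j|x_j^*||p_j|+\tfrac12\|\tilde z\|^2 .$$

*Lemma 1:* We have $V\le\frac12\|y-y^*\|^2$ and

$$\dot V=-p^T\tilde x-x^TLx\le0 .\tag{3}$$

Every equilibrium is Lyapunov stable, and strict equilibria are dense in $\mathcal E$.

*Proof:* The first two terms of $V$ are the Bregman divergence of $\frac12\|w-P(w)\|^2$, whose gradient $x$ is 1-Lipschitz. This gives the bound and $\nabla_wV=\tilde x$. Then (3) follows from $\dot w=-p-K^T\tilde z-L\tilde x$, $\dot z=K\tilde x$, and monotonicity of $\partial\|\cdot\|_1$. Since $p=\tilde w-\tilde x$, the vector $\tilde w$ is a stable linear filter of $(\tilde x,\tilde z)$. This proves stability.

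Strict complementarity in linear programming [12] gives a solution $\bar x$ and $\theta=-A^T\bar\lambda\in\partial\|\bar x\|_1$ with $|\theta_i|<1$ whenever $\bar x_i=0$. The support of this $\bar x$ is $S$. Set $w^*=1_h\otimes(\bar x+\theta)$ and $\lambda^*=h\bar\lambda$. The blocks of $1_h\otimes\theta+\mathbf A^T\lambda^*$ sum to zero, so this vector equals $-Lu^*$ for some $u^*$. The resulting equilibrium is strict, as is every proper convex combination of it with another equilibrium. ■

### B. Measures of Heterogeneity

Let $G_k=A_{k,S}^TA_{k,S}$ and $\mathbf G=\operatorname{diag}(G_1,\dots,G_h)$, so that $K_S^TK_S=\mathbf G+L^2$.

*Definition 1:* The set $S$ is *resonant* if $G_1v=\dots=G_hv=\mu v$ for some $v\ne0$ and $\mu>0$. Define

$$\eta(S)^2=\min_{\|v\|=1,\ \mu\in\mathbb R}\ \sum_{k=1}^h\|G_kv-\mu v\|^2 .\tag{4}$$

Let $\bar\eta(S)^2\ge\eta(S)^2$ be the same minimum taken only over eigenpairs $(\mu,v)$ of $\frac1h\sum_kG_k$.

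The quantity $\eta$ is a variant of the distance to uncontrollability [13].

### C. Restricted Isometry Condition

*Assumption 1:* For an integer $q\le n$, all $q$-sparse $v$ satisfy $\frac12\|v\|^2\le\|Av\|^2\le3\|v\|^2$. Moreover, $b=A\bar x$, where $\bar x$ has exactly $s$ nonzero entries and $1\le s\le c_0q$. Here $c_0$ is a sufficiently small constant depending only on $L_h$.

*Definition 2:* The saturated coordinates of an equilibrium are

$$J(y^*)=\{i:\ |w^*_{k,i}|\ge1\text{ for some }k\}.$$

The equilibrium is *regular* if $|J(y^*)|\le q$.

*Lemma 2:* Under Assumption 1, the following hold.

1) $c\|\xi\|\le\|K_J\xi\|\le C\|\xi\|$ whenever $|J|\le q$.
2) $\bar x$ is the unique solution of (1). In particular, strict equilibria are regular.
3) If $s+\|\bar x\|^2+\|y(0)\|^2\le c_0q$ and $y(t)$ converges, its limit is regular.

*Proof:*

1) The upper bound is immediate. For $\xi=1_h\otimes v+\xi_\perp$, we have $\|\xi_\perp\|\le C\|L\xi\|$ and $\|A_Jv\|\le\|\mathbf A_J\xi\|+\sqrt3\|\xi_\perp\|$. These give the lower bound.

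2) We use the block argument of [14]. For $\xi\in\mathbb R^{hn}$, split the entries of $\xi_{S^c}$, in decreasing magnitude, into blocks of size $\lfloor q/2\rfloor$, where for now $S=\operatorname{supp}\bar x$. Apply part 1) to $\xi_S$ together with the first block, and separately to each later block. This gives $c\|\xi_S\|\le\|K\xi\|+C\|\xi_{S^c}\|_1/\sqrt q$. For small $c_0$,

$$\|\xi_S\|_1\le C\sqrt s\,\|K\xi\|+\tfrac12\|\xi_{S^c}\|_1 .$$

Taking $K\xi=0$ proves optimality and uniqueness.

3) The last inequality also shows that $\xi=0$ minimizes $\|x^*+\xi\|_1+C\sqrt s\|K\xi\|$. The optimality condition gives an equilibrium whose $z$-part has norm at most $C\sqrt s$. Applying (3) at that equilibrium shows that the limit satisfies $\|z^*\|^2\le Cc_0q$. If $J(y^*)$ contained a set $J$ of size $q$, then $q\le\|K_J^Tz^*\|^2\le Cc_0q$. This is impossible for small $c_0$. ■

Under Assumption 1, $\eta\le\bar\eta\le C$, and each vanishes exactly when $S$ is resonant.

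### D. Probabilistic Tools

If $Z$ is a $d\times s$ standard Gaussian matrix with $s\le d$, then with probability at least $1-2e^{-t^2/2}$ [15],

$$\|Z^TZ-dI\|\le2\sqrt d(\sqrt s+t)+(\sqrt s+t)^2 .\tag{5}$$

Anderson's inequality [16] states that translating a centered ball cannot increase its measure under a centered Gaussian law. Finally, a cap of Euclidean radius $a\le1$ on the unit sphere of $\mathbb R^s$ has normalized measure at least $\frac12(a/2)^{s-1}$ [17].

## III. Exact Condition for Global Convergence

*Theorem 1:* Every trajectory of (2) converges to an equilibrium if and only if $S$ is not resonant. If $S$ is resonant, $x(t)$ has no limit for almost every initial state in a neighborhood of any strict equilibrium.

*Proof:* Choose a strict equilibrium, and let $\kappa=\min_j\big||w_j^*|-1\big|>0$. Checking each entry gives

$$p^T\tilde x\ge\kappa(\|p_S\|_1+\|x_{S^c}\|_1).$$

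By (3), $p_S$ and $x_{S^c}$ are integrable on $[0,\infty)$. Hence $Y=(\tilde w_S,\tilde z)$ satisfies

$$\dot Y=MY+F(t),\qquad M=\begin{pmatrix}-L&-K_S^T\\K_S&0\end{pmatrix},\tag{6}$$

where $F$ is linear in $(p_S,x_{S^c})$ and thus integrable. With $D=\operatorname{diag}(L,0)$, we have $M+M^T=-2D$, so $\|e^{tM}\|\le1$.

Let $(\xi,\zeta)$ be an eigenvector with eigenvalue $\mathrm i\omega$, where $\omega\ne0$ is real. Then $L\xi=0$, $\zeta=K_S\xi/(\mathrm i\omega)$, and $K_S^TK_S\xi=\omega^2\xi$. Thus $\xi=1_h\otimes v\ne0$ and $G_kv=\omega^2v$ for all $k$. These formulas also construct an eigenvector from any resonance.

Suppose that $S$ is not resonant. The bounded semigroup $e^{tM}$ then has no eigenvalue of $M$ on the imaginary axis except possibly zero, so it converges. Variation of constants and dominated convergence show that $Y(t)$ converges. The remaining equation

$$\dot w_{S^c}=-w_{S^c}-K_{S^c}^Tz+(I-L)x_{S^c}$$

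has one convergent input and one integrable input. Hence $y(t)$ converges, necessarily to an equilibrium.

Suppose that $S$ is resonant. By stability, $F\equiv0$ and $\tilde x_S=\tilde w_S$ on trajectories starting near the strict equilibrium. Unless $Y(0)$ lies in a proper subspace, $\tilde x_S$ contains a nonzero undamped mode. ■

*Corollary 1:* For Lebesgue-almost every $A$, approach (2) converges for every feasible $b$ and every initial state.

*Proof:* Fix $A_1$. Only finitely many $\mu>0$ are eigenvalues of $G_1$ for some support. For each such support and $\mu$, the polynomial $\det(G_2-\mu I)$ in the entries of $A_2$ is not identically zero. ■

*Example 1:* Let $A_1=(1,\frac12,0)$, $A_2=(1,0,\frac12)$, and $b=(1,1)^T$. The unique solution is $(1,0,0)^T$. For $|a|\le1$, system (2) has a trajectory with

$$x_1=x_2=(1+a\cos t,0,0)^T,\qquad\lambda_1=\lambda_2=-1+a\sin t,\qquad u=0.$$

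The other neurons receive inputs of modulus at most one, so they remain silent.

*Remark 1:* Example 1 contradicts [1, Theorem 4]. The proof there asserts that $\dot V$ vanishes only at $w=w^*$, which overlooks synchronous oscillations. Corollary 1 shows that the conclusion is nevertheless true for generic data.

## IV. Settling Time of the Collective Approach

### A. Settling Time Near an Equilibrium

*Definition 3:* The *local settling time* $\tau(y^*)$ is the infimum of those $T\ge0$ for which

$$\|x(t)-x^*\|\le\tfrac12\operatorname{dist}(y(0),\mathcal E)\quad\text{for all }t\ge T$$

holds for all $y(0)$ in some neighborhood of $y^*$.

Linearization alone cannot bound $\tau$ from above, because an equilibrium may lie on many thresholds. We use the fact that a neuron near one threshold has output of only one sign.

*Theorem 2:* Let Assumption 1 hold, let $S$ be nonresonant, and let $y^*$ be regular.

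1) For all $y(0)$ sufficiently near $y^*$,
$$\|x(t)-x^*\|\le Ce^{-c\eta^2t}\operatorname{dist}(y(0),\mathcal E).$$
2) The local settling time satisfies $c\,\bar\eta^{-2}\le\tau(y^*)\le C\eta^{-2}$.
3) Arbitrarily near $y^*$ there are initial states with
$$\limsup_{t\to\infty}t^{-1}\log\|x(t)-x^*\|\ge-Cs\bar\eta^2 .$$

*Proof of 1):* Put $J=J(y^*)$ and $N=J\setminus S$. By stability, we may assume that the trajectory stays in a small neighborhood in which $P(w_S)$ is constant, $x_{J^c}=0$, and no entry of $x_N$ changes sign. Define

$$r=(P(w)+K^Tz)_J,\qquad\rho^2=\|\tilde x\|^2+\|r\|^2,\qquad\rho_0=\rho(0).$$

The map $y\mapsto(\tilde x,r)$ is $C$-Lipschitz and vanishes on $\mathcal E$. Hence $\rho_0\le C\operatorname{dist}(y(0),\mathcal E)$.

*Step 1 (energy bounds):* Let $z'=z(0)-K_J(K_J^TK_J)^{-1}r(0)$. Then $-K_J^Tz'=P(w_J(0))$. The other entries of $K^Tz'$ have modulus below one if the neighborhood is small. Thus $z'$ defines an equilibrium, and the corresponding $V$ is initially at most $C\rho_0^2$. Since $r_S=K_S^T(z-z')$, (3) gives

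$$\|\tilde x(t)\|+\|z(t)-z'\|+\|r_S(t)\|\le C\rho_0,\qquad\int_0^\infty\|Lx\|^2dt\le C\rho_0^2 .\tag{7}$$

*Step 2 (the residual):* Almost everywhere,

$$\dot w_J=-r-L\tilde x_J,\qquad\dot r=\tfrac{d}{dt}P(w_J)+K_J^TK_J\tilde x_J .$$

Also $\tilde x_J^T\frac d{dt}P(w_J)=0$, since $P(w_j)$ is locally constant wherever $\tilde x_j\ne0$. Therefore $\Phi=\frac12\|r\|^2+r^T\tilde x_J$ satisfies

$$\dot\Phi=r^T\dot w_J+(r+\tilde x_J)^TK_J^TK_J\tilde x_J\le-\tfrac12\|r\|^2+C\|\tilde x\|^2 .$$

Let $I_T=\int_0^T\|\tilde x\|^2dt$. Using $\Phi\ge-\frac12\|\tilde x\|^2$ and $\|\dot x\|\le\|\dot w_J\|$, we obtain

$$\int_0^T(\|r\|^2+\|\dot x\|^2)\,dt\le C(\rho_0^2+I_T).\tag{8}$$

*Step 3 (frequency estimates):* Let $\hat x(\omega)=\int_0^Te^{-\mathrm i\omega t}\tilde x(t)\,dt$. Integration by parts, Plancherel's identity, (7), and (8) give, for $\Lambda\ge1$,

$$\int_{|\omega|>\Lambda}\|\hat x\|^2d\omega\le C\rho_0^2+C\Lambda^{-2}I_T .$$

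For a sufficiently large constant $\Lambda$, it follows that

$$I_T\le C\rho_0^2+\int_{|\omega|\le\Lambda}\|\hat x\|^2d\omega .\tag{9}$$

Since $K_J\hat x_J(0)=z(T)-z(0)$, we have $\|\hat x(0)\|\le C\rho_0$. Each entry of $x_N$ has a fixed sign, so

$$\|\hat x_N(\omega)\|\le\|\hat x_N(0)\|\le C\rho_0\quad\text{for every }\omega .$$

On the support,

$$\dot{\tilde x}_S=-r_S-L\tilde x_S,\qquad\dot r_S=(\mathbf G+L^2)\tilde x_S+K_S^TK_Nx_N .$$

Transform both equations and eliminate $r_S$. The boundary terms are bounded by (7), so for $|\omega|\le\Lambda$,

$$\|(\mathbf G-\omega^2I)\hat x_S\|\le C(\rho_0+\|L\hat x_S\|).$$

Write $\hat x_S=1_h\otimes v+\xi_\perp$, where $\|\xi_\perp\|\le C\|L\hat x_S\|$. Applying (4) to the real and imaginary parts of $v$ yields $\|\hat x\|\le C\eta^{-1}(\rho_0+\|L\hat x\|)$. Insert this in (9), use Plancherel's identity with (7), apply (8), and let $T\to\infty$. We obtain

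$$\int_0^\infty\rho^2dt\le C\eta^{-2}\rho_0^2 .\tag{10}$$

*Step 4 (exponential decay):* We finish as in Datko's theorem [18]. The estimates hold from any starting time. Thus $Q(t)=\int_t^\infty\rho^2$ satisfies $Q\le-C\eta^{-2}\dot Q$, and $Q(t)\le C\eta^{-2}\rho_0^2e^{-c\eta^2t}$. By (7), $\|\tilde x(t)\|\le C\rho(t')$ for every $t'\le t$. Averaging the square over $t'\in[t-\eta^{-2},t]$ proves the claim for $t\ge\eta^{-2}$. For smaller $t$, (7) suffices.

*Proof of 2):* The upper bound follows from 1). For the lower bound, we compare damped and undamped motion, as in [19]. Take $(\mu,v)$ attaining $\bar\eta$, so that $h\mu\in[\frac12,3]$. Set $\omega=\sqrt\mu$ and

$$Y_0=\big(1_h\otimes v,\ K_S(1_h\otimes v)/(\mathrm i\omega)\big).$$

Then $(\mathrm i\omega I-M)Y_0=(g/(\mathrm i\omega),0)$, where $g=(\mathbf G-\mu I)(1_h\otimes v)$ has norm $\bar\eta$. The blocks of $g$ sum to zero, so

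$$(\mathrm i\omega I-M)Y_0=D^{1/2}f,\qquad\|f\|\le C\bar\eta,\tag{11}$$

for some $f\in\operatorname{range}(D)$. The difference $\Xi=e^{tM}\operatorname{Re}Y_0-\operatorname{Re}(e^{\mathrm i\omega t}Y_0)$ starts at zero and satisfies

$$\tfrac d{dt}\tfrac12\|\Xi\|^2\le-\|D^{1/2}\Xi\|^2+\|D^{1/2}\Xi\|\,\|f\|\le\tfrac14\|f\|^2 .$$

Hence the first block of $e^{tM}\operatorname{Re}Y_0$ has norm at least $\sqrt h|\cos\omega t|-C\bar\eta\sqrt t$.

Choose $t_*=c\bar\eta^{-2}$ so that the subtracted term is at most $\sqrt h/8$ on $[0,t_*]$. Some $t\in[t_*/4,t_*]$ has $|\cos\omega t|\ge2^{-1/2}$, and the norm then exceeds $\sqrt h/2$. Now perturb a strict equilibrium arbitrarily close to $y^*$ by a small multiple of $\operatorname{Re}Y_0=(1_h\otimes v,0)$, whose norm is $\sqrt h$. The trajectory obeys (6) with $F=0$, so $\tau(y^*)\ge t_*/4$.

*Proof of 3):* The space $\mathbb R^{hs}\times\operatorname{range}(K_S)$ has dimension $2hs$ and is invariant under $M$ and $M^T$. On this space, nonresonance and injectivity of $K_S$ imply that the largest real part of an eigenvalue is $-\alpha<0$. The resolvent $\mathcal R=(\mathrm i\omega I-M)^{-1}$ there satisfies $\mathcal R+\mathcal R^*=2\mathcal RD\mathcal R^*$. By (11),

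$$h\le\|Y_0\|^2\le\|f\|^2\operatorname{tr}(\mathcal RD\mathcal R^*)=\|f\|^2\operatorname{Re}\operatorname{tr}\mathcal R\le Cs\bar\eta^2/\alpha .$$

Every eigenvector in this space has a nonzero first block. Exciting a slowest mode at a nearby strict equilibrium proves the claim. ■

*Remark 2:* By Theorem 1 and Lemma 2, every trajectory in the setting of Theorem 2 with $s+\|\bar x\|^2+\|y(0)\|^2\le c_0q$ has output error $O(e^{-c\eta^2t})$. The prefactor depends on the trajectory.

### B. Settling Time From the Zero State

The slow motion also occurs under the usual initialization. Let $a_{k,j}$ be column $j$ of $A_k$. For the unit spike $\bar x=e_i$, with $b=Ae_i$ and $y(0)=0$, define

$$T_i=\sup\{t:\ \|x(t)-1_h\otimes e_i\|>\tfrac12\sqrt h\}.$$

This is the last time at which the relative error exceeds one half.

*Theorem 3:* There is $c_1>0$, depending only on $L_h$, with the following property. Suppose that $\|Ae_i\|^2\in[\frac12,3]$, that $\eta=\eta(\{i\})\le c_1$, and that $|a_{k,i}^Ta_{k,j}|\le c_1$ for all $k$ and $j\ne i$. Then

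$$c\eta^{-2}\le T_i\le C\eta^{-2},$$

and $T_i=\infty$ if $\eta=0$.

*Proof:* Put $g_k=\|a_{k,i}\|^2$ and $\mu=\frac1h\sum_kg_k$, so that $\eta^2=\sum_k(g_k-\mu)^2$.

*Step 1 (reduction):* First delete all columns except $i$. Then $H=K^TK=\operatorname{diag}(g_k)+L^2\succeq cI$. Use the equilibrium $w^*=2\cdot1_h$, $z^*=-KH^{-1}1_h$, and set $\xi=\tilde w$ and $\phi=K^T\tilde z$. We obtain

$$\dot\xi=-\phi-L\xi+(L-I)p,\qquad\dot\phi=H(\xi-p),\tag{12}$$

$$V=\tfrac12\|\xi-p\|^2+\|p\|_1+\tfrac12\phi^TH^{-1}\phi\le C .$$

Here $p_k\ne0$ exactly when $\xi_k<-1$, and $-\dot V\ge\|p\|_1$.

Each $\lambda_k$ is a bounded multiple of $a_{k,i}$, so $|a_{k,j}^T\lambda_k|\le Cc_1<1$ for $j\ne i$. When restored, the deleted neurons obey $\dot w_{k,j}=-w_{k,j}-a_{k,j}^T\lambda_k$ and remain silent. Thus (12) describes the output of the full network.

*Step 2 (upper bound):* Let $\eta>0$. The derivation of (10) needs only uniqueness of the solution and the bounds on $K_J$, both of which hold for one column. By linearity, (10) holds for every solution of (12) with $p$ set to zero, where $\rho=\|(\xi,\phi)\|$.

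Since $\int_0^\infty\|p\|_1dt\le C$, variation of constants and Minkowski's inequality give $\int_0^\infty V\,dt\le C\eta^{-2}$ for (12) itself. Monotonicity gives $V(t)\le C\eta^{-2}/t$, and hence $T_i\le C\eta^{-2}$.

*Step 3 (synchrony):* We claim that $\Delta=\|(\xi_\perp,\phi_\perp)\|\le C\eta$ at all times.

Consider the reference system in which $H$ is replaced by $H_0=\mu I+L^2$. Its synchronous states with $V\le h/2$ are exactly the states on the oscillations

$$\xi=a\cos(\sqrt\mu\,t+\varphi)1_h,\qquad0\le a\le1 .\tag{13}$$

Its solution from rest is synchronous and, by LaSalle's principle, approaches this set. Compactness of the range of $\mu$ and Gronwall's inequality now give the following for (12). For each $\epsilon>0$ there is $t_0$ such that, for sufficiently small $\eta$,

$$V(t_0)\le h/2+\epsilon,\qquad\Delta\le C(t_0)\eta\ \text{ on }[0,t_0].$$

The transverse equations are

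$$\dot\xi_\perp=-\phi_\perp-L\xi_\perp+O(\|p_\perp\|),\qquad\dot\phi_\perp=H_0\xi_\perp+O(\|p_\perp\|+\eta).$$

Each positive eigenvalue $\ell$ of $L$ contributes the stable characteristic polynomial $\sigma^2+\ell\sigma+\mu+\ell^2$. Choose a constant time $T$ over which the homogeneous flow has norm at most $1/4$.

Every $p_k$ is the same 1-Lipschitz function of $\xi_k$, so $\|p_\perp\|\le\|\xi_\perp\|$. Hence $\Delta\le C(\Delta(t)+\eta)$ on $[t,t+T]$, and

$$\Delta(t+T)\le(\tfrac14+C\vartheta)\Delta(t)+C\eta,\tag{14}$$

where $\vartheta$ is the amount of time in $[t,t+T]$ during which $p\ne0$.

Suppose that $V(t)\le h/2+\epsilon$, $\Delta(t)\le\epsilon$, and $\eta\le\epsilon$. As $\epsilon\to0$, compactness and Gronwall's inequality place the trajectory on $[t,t+T]$ within $o(1)$ of an oscillation (13). Such an oscillation lies below $-1+o(1)$ only for time $o(1)$, uniformly in $a$, $\varphi$, and $\mu$. Thus $\vartheta\to0$.

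Fix $\epsilon$ so that $C\vartheta\le1/4$, then fix $t_0$, and finally take $c_1$ small. Induction on (14) at the times $t_0+jT$ proves the claim.

*Step 4 (lower bound):* If $p\ne0$, then all $\xi_k\le-1+C\eta$, so $\|\tilde x\|^2\ge0.8h$ and $V\ge0.4h$. Whenever $V<0.4h$, we therefore have $\dot V=-\xi^TL\xi\ge-C\eta^2$. Since $V(0)\ge h/2$,

$$V(t)\ge0.4h-C\eta^2t .$$

If $T_i<\infty$, then $p=0$ after $T_i$. Over the next period, the state is within $C\eta$ of a synchronous harmonic oscillation. Its amplitude must be at most $\frac12+C\eta$, so $V(T_i)\le h/8+C\eta\le0.2h$. Thus $\eta^2T_i\ge c$. ■

*Example 2:* Let $A$ have independent entries $\pm m^{-1/2}$ with equal probabilities, and split its rows evenly. Then $g_k=1/h$ for every column, so $\eta(\{i\})=0$. If $m\ge C\log n$, Hoeffding's inequality gives the inner-product condition with probability at least $1-\beta$. On this event, the network started from rest recovers none of the $n$ unit spikes.

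## V. Gaussian Measurements

Let $A$ have independent $\mathcal N(0,1/m)$ entries, let each agent hold $d=m/h$ rows, and let $C\log n\le m\le n$. Fix $\beta\in(0,1)$. For a set $S$ of size $s$, write $W_k=\sqrt d\,(hG_k-I)$. Then

$$hm\,\eta^2=\min_{\|v\|=1,\ \nu}\sum_k\|(W_k-\nu I)v\|^2,\qquad hm\,\bar\eta^2\le\sum_k\|W_k\|^2 .\tag{15}$$

Let $q\le n$ be the largest integer with $q\log(en/q)\le c_2m$, for a small constant $c_2$. By (5) and a union bound, with probability at least $1-\beta/4$,

$$\|W_k\|\le C\sqrt{s\log(en/s)}\le\tfrac14\sqrt d\quad\text{for all }k\text{ and all }|S|=s\le q .\tag{16}$$

On this event, Assumption 1 holds for every signal with $s\ge1$ nonzero entries and $s\log(en/s)\le cm$. We call such $s$ *admissible*. Each bound on $\tau$ below holds at every regular equilibrium of the signal.

### A. The Settling-Time Law

*Theorem 4:* In this setting, each of the following statements holds with probability at least $1-\beta$.

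1) For all admissible $s$ and all signals with exactly $s$ nonzero entries,
$$\frac{c\,m}{s\log(en/s)}\le\tau\le C\,\frac ms\Big(\frac ns\Big)^{2/(h-1)} .$$
2) For a given admissible $s\le m^{1/5}$, there is a support of size $s$ on which every signal has
$$\tau\ge c\,\frac ms\Big(\frac ns\Big)^{2/(h-1)} .$$
3) For a given support of admissible size $s$, every signal with that support has $cm/s\le\tau\le Cm/s$.
4) From the zero state, $c\,mn^{2/(h-1)}\le\max_iT_i\le C\,mn^{2/(h-1)}$.

The exponent has a simple origin. Resonance imposes $hs$ equations on the $s$ parameters of $(\mu,v)$, and there are roughly $(n/s)^s$ supports. The next two lemmas make this count rigorous.

*Lemma 3:* For a fixed $S$ with $s\le d$, and for $0<\epsilon\le1$,

$$\mathbb P\big(hm\,\eta^2\le\epsilon^2s\ \text{ and }\ hG_k\succeq\tfrac12I\text{ for all }k\big)\le(C\epsilon^{h-1})^s .$$

*Proof:* Let $B=1+\max_k\|W_k\|/\sqrt s$. For a unit vector $v$, let $F_v$ be the event that, for all $k$,

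$$\|(I-vv^T)W_kv\|\le3\epsilon\sqrt s,\qquad|v^T(W_k-W_1)v|\le6\epsilon\sqrt s,\qquad hv^TG_kv\ge\tfrac12 .$$

On the event in the lemma, a minimizer $(v_0,\nu)$ in (15) has $|\nu|\le B\sqrt s$. Hence $F_v$ holds whenever $\|v-v_0\|\le\epsilon/B$. Integrate over the sphere, and use the cap estimate and rotational invariance. The required probability is at most

$$2(2/\epsilon)^{s-1}\,\mathbb E\big[B^{s-1}\mathbf 1_{F_{e_1}}\big].\tag{17}$$

Decomposing the columns of $A_{k,S}$ along the first one gives

$$mG_k=\begin{pmatrix}X_k&\sqrt{X_k}\gamma_k^T\\ \sqrt{X_k}\gamma_k&\gamma_k\gamma_k^T+Z_k^TZ_k\end{pmatrix}.$$

Here $X_k\sim\chi_d^2$, $\gamma_k\sim\mathcal N(0,I_{s-1})$, and the $(d-1)\times(s-1)$ standard Gaussian matrices $Z_k$ are all independent.

On $F_{e_1}$, we have $\|\gamma_k\|\le5\epsilon\sqrt s$ and $|X_k-X_1|\le6\epsilon\sqrt{sd}$. Consequently,

$$B\le B'=C\Big(1+\frac{|X_1-d|+\max_k\|Z_k^TZ_k-dI\|}{\sqrt{sd}}\Big).$$

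The $\chi_d^2$ density is at most $C/\sqrt d$. Given $X_1$ and the $Z_k$, the probability of $F_{e_1}$ is therefore at most $(C\epsilon)^{h(s-1)}(C\epsilon\sqrt s)^{h-1}$.

By (5), $\mathbb P(B'>C(1+t))\le Ce^{-ts/2}$, so $\mathbb E(B')^{s-1}\le C^s$. Substitution in (17) proves the lemma. ■

*Lemma 4:* For a given $s\le m^{1/5}$, with probability at least $1-\beta/4$ some set $S$ of size $s$ satisfies

$$\bar\eta(S)^2\le C\,\frac sm\Big(\frac sn\Big)^{2/(h-1)} .$$

*Proof:* We use the second moment method. Set $\epsilon^{h-1}=\Gamma s/n$ for a large constant $\Gamma$. We may assume that $m$ is large, so that $\epsilon\le1$.

Apply an orthogonal $h\times h$ matrix with first row $1_h^T/\sqrt h$ to $(W_1,\dots,W_h)$, obtaining $(U_1,\dots,U_h)$. Let $v$ be a top unit eigenvector of $U_1$, and hence of $\sum_kG_k$. For a large constant $C_2$, let $E_S$ be the event

$$\max_j\|U_j\|\le C_2\sqrt s,\qquad\sum_iv_i^4\le12/s,\qquad\max_{j\ge2}\|U_jv\|\le\epsilon\sqrt s .$$

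On $E_S$, we have $hm\,\bar\eta^2\le\sum_{j\ge2}\|U_jv\|^2\le h\epsilon^2s$. It suffices to show that some $E_S$ occurs.

*Step 1 (change of law):* We compare with the Gaussian orthogonal ensemble (GOE), whose density is proportional to $e^{-\operatorname{tr}W^2/4}$. Comparisons of this kind appear in [20]. An $r\times r$ principal block $W$ of $W_k$ has density proportional to

$$\det(I+W/\sqrt d)^{(d-r-1)/2}\,e^{-\sqrt d\operatorname{tr}W/2}.$$

For $r\le s$ and $\|W\|\le C_2\sqrt{hs}$, the logarithm of this expression is

$$-\tfrac14\operatorname{tr}W^2+O(s^{5/2}/\sqrt d)=-\tfrac14\operatorname{tr}W^2+O(1).$$

Both laws give this set mass at least $1/2$, so their densities on it agree up to constant factors. Let $\mathbb Q$ be the law under which the $W_k$, and hence the $U_j$, are independent GOE matrices.

*Step 2 (one support):* Put $\pi_r=\mathbb P(\|\mathcal N(0,I_r)\|\le\epsilon\sqrt s)$, with $\pi_0=1$. Under $\mathbb Q$, the vector $v$ is uniform up to sign, so $\mathbb E\sum_iv_i^4=3/(s+2)$. The conditions involving only $U_1$ therefore hold with probability at least $1/2$.

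Given $U_1$, each $U_jv$ with $j\ge2$ has law $\mathcal N(0,I+vv^T)$, whose density is at least $2^{-1/2}$ times the standard one. It is independent of the compression of $U_j$ to $v^\perp$. That compression has norm at most $(C_2-2)\sqrt s$ with probability at least $1/2$. Thus

$$\mathbb P(E_S)\ge c\,\mathbb Q(E_S)\ge c\,\pi_s^{h-1}.\tag{18}$$

*Step 3 (two supports):* Events on disjoint supports are independent. Let $R=S\cap S'$ have size $r\ge1$. By left-orthogonal invariance of each $A_k$, the probability of $E_S$ given the columns in $S'$ depends only on the blocks $(W_k)_{RR}$. Step 1, for sizes $s$ and $r$, bounds it by a constant times the corresponding conditional probability under $\mathbb Q$.

Under $\mathbb Q$, condition further on $U_1$. For $j\ge2$, the vectors $U_jv$ are then independent Gaussians, with covariance

$$\Sigma=I+vv^T-\|v_R\|^2I_R-v_Rv_R^T,$$

where $I_R$ projects onto the coordinates in $R$ and $v_R=I_Rv$.

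If $r\le s/192$, the fourth-power condition gives $\|v_R\|^2\le1/4$, so $\Sigma\succeq I-\frac12I_R$. Anderson's inequality and a comparison of densities bound the probability of $\|U_jv\|\le\epsilon\sqrt s$ by $2^{r/2}\pi_s$.

For every $r$, using only the coordinates in $S\setminus R$ gives the bound $\pi_{s-r}$. Volume estimates give $\pi_{s-r}\le C^s\epsilon^{s-r}$ and $\pi_s\ge(c\epsilon)^s$. Together with (18), these yield

$$\frac{\mathbb P(E_S\cap E_{S'})}{\mathbb P(E_S)\mathbb P(E_{S'})}\le\begin{cases}C^r,&1\le r\le s/192\\(C/\epsilon^{h-1})^r,&r>s/192.\end{cases}$$

The fraction of pairs with overlap $r$ is at most $\binom sr(s/n)^r$. We bound $\binom sr$ by $s^r$ in the first range and by $C^r$ in the second. The number $X$ of events that occur therefore satisfies

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{r\ge1}\Big(\frac{Cs^2}n\Big)^r+\sum_{r\ge1}\Big(\frac C\Gamma\Big)^r .$$

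Here $C$ does not depend on $\Gamma$, and $s^2/n\le m^{-3/5}$. For large $\Gamma$ and $m$, the right side is at most $1+\beta/4$. The bound $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ completes the proof. ■

*Proof of Theorem 4:* We work on the event (16). Apply Lemma 3 with $\epsilon^{h-1}=c_3s/n$, and sum over all supports of size at most $q$. The failure probability is at most $\sum_{s\ge1}(eCc_3)^s\le\beta/4$ for small $c_3$. Outside this event, every such support has

$$\eta(S)^2\ge c\,(s/m)(s/n)^{2/(h-1)}.\tag{19}$$

Part 1) follows from Theorem 2, (15), (16), and (19). Part 2) follows from Theorem 2 and Lemma 4.

For a fixed support, Lemma 3 with a small constant $\epsilon$ gives $\eta^2\ge cs/m$. Equations (5) and (15) give $\bar\eta^2\le Cs/m$. Each fails with probability at most $\beta/4$, which proves 3).

Finally, (16) with $s\le2$ and $m\ge C\log n$ verifies the hypotheses of Theorem 3 for every $i$. For a single coordinate, $\eta=\bar\eta$. Thus (19) and Lemma 4 prove 4). ■

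*Remark 3:* With two agents, the slowest unit spike takes time of order $mn^2$. With three agents, the order is $mn$. This slowdown occurs even though every small column submatrix is well conditioned. Good local RIP constants make all agents oscillate at nearly the same frequency, leaving little disagreement for the coupling to dissipate.

### B. Removing the Slowdown

*Theorem 5:* Let $A$ be any matrix with $\|hG_k-I\|\le1/4$ for all $k$ and all $|S|\le q$, as holds on the event (16). Let agent 1 replace $(A_1,b_1)$ by $(\sqrt2A_1,\sqrt2b_1)$. Then, for every signal with $1\le s\le c_0q$ nonzero entries, all trajectories converge, and $\tau\le C$ at every regular equilibrium.

*Proof:* The feasible set is unchanged, and the rescaled matrix satisfies Assumption 1. For every unit $v$ and real $\mu$,

$$\|(2G_1-\mu I)v\|+\|(G_2-\mu I)v\|\ge v^T(2G_1-G_2)v\ge\frac1{4h}.$$

The rescaled data therefore have $\eta\ge1/(4\sqrt2h)$. Theorems 1 and 2 apply. ■

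## VI. Conclusion

The collective approach (2) converges from every state exactly when the agents share no resonant mode on the optimal support. For evenly split Gaussian measurements in the RIP regime, near-resonant supports make the worst local settling time at regular equilibria of order $(m/s)(n/s)^{2/(h-1)}$ when $s\le m^{1/5}$. Rescaling one agent's equations removes this growth without changing the network architecture.

For larger admissible $s$, we have proved this upper bound but not its sharpness. The dependence of the constants on the graph, and the settling time from the zero state for signals other than unit spikes, also remain open.

## References

[1] Y. Zhao, X. Liao, X. He, and R. Tang, "Centralized and collective neurodynamic optimization approaches for sparse signal reconstruction via L₁-minimization," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, no. 12, 2022, doi: 10.1109/TNNLS.2021.3085314.

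[2] A. Balavoine, C. J. Rozell, and J. Romberg, "Convergence speed of a dynamical system for sparse recovery," *IEEE Trans. Signal Process.*, vol. 61, no. 17, pp. 4259–4269, 2013.

[3] R. Feng, C.-S. Leung, A. G. Constantinides, and W.-J. Zeng, "Lagrange programming neural network for nondifferentiable optimization problems in sparse approximation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, no. 10, pp. 2395–2407, 2017.

[4] H. Wang, R. Feng, and C.-S. Leung, "Fast L₁-minimization algorithm for sparse approximation based on an improved LPNN-LCA framework," arXiv:1805.11949.

[5] J. F. C. Mota, J. M. F. Xavier, P. M. Q. Aguiar, and M. Püschel, "Distributed basis pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 4, 2012.

[6] J. Zhou, X. Wang, S. Mou, and B. D. O. Anderson, "Finite-time distributed linear equation solver for minimum l₁ norm solutions," arXiv:1709.10154.

[7] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part II: The subgradient method," arXiv:1707.07351.

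[8] Y. Liu, C. Lageman, B. D. O. Anderson, and G. Shi, "An Arrow–Hurwicz–Uzawa type flow as least squares solver for network linear equations," arXiv:1701.03908.

[9] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," arXiv:2305.17275.

[10] R. E. Mirollo and S. H. Strogatz, "Amplitude death in an array of limit-cycle oscillators," *J. Stat. Phys.*, vol. 60, pp. 245–262, 1990.

[11] M. Zhu and Y. Ye, "How a small amount of data sharing benefits distributed optimization and learning," arXiv:2208.09735.

[12] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956, pp. 53–97.

[13] R. Eising, "Between controllable and uncontrollable," *Syst. Control Lett.*, vol. 4, pp. 263–264, 1984.

[14] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.

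[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001, pp. 317–366.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997, pp. 1–58.

[18] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, pp. 610–616, 1970.

[19] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Port. Math.*, vol. 46, pp. 245–258, 1989.

[20] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Struct. Algorithms*, vol. 49, no. 3, pp. 503–532, 2016.
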